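# Efficient Average Treatment Effect Inference in Deep Hierarchical Models without Full Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how precisely the average treatment effect (ATE) can be estimated when the outcome regressions follow a hierarchical interaction model. Existing deep learning theory uses this structure to speed up nuisance estimation, but still assumes overlap in all covariates and aims at the doubly robust variance. We show that both can be improved. For generic nondegenerate networks of any depth, it suffices to have overlap in the low-dimensional input of each hidden node, one node at a time. Under this condition we construct a root-$n$ normal estimator that uses no propensity model and attains the local minimax variance. This variance can be smaller than the doubly robust variance by an arbitrarily large factor. For effects on a subpopulation, it can be finite even when treatment is a deterministic function of the covariates. If a sufficiently deep network has one idle branch, the doubly robust variance becomes optimal again, and the same estimator attains it. The main tool is a stability theorem: the output of a generic nondegenerate network determines all its hidden components in a Lipschitz manner.

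*Running title*: Node-wise overlap

## 1 Introduction

Inference on the average treatment effect (ATE) from observational data usually rests on unconfoundedness and overlap. The two assumptions pull in opposite directions. Adding covariates makes the first more plausible and the second less so [6], and without enough overlap the root-$n$ rate is lost [18].

Many covariates also make the outcome regression hard to learn. Deep neural networks (DNNs) overcome this when the regression is a composition of functions of few variables [3, 23]. Du, Fan, Lv, Sun and Vossler [8] used this fact to prove two central limit theorems for the ATE. Their doubly robust estimator has the variance given by Hahn's bound [15]. Their plug-in estimator has a smaller limiting variance, and it is usually the more precise one in their simulations. The two limits are not comparable, because the plug-in theorem needs a training sample polynomially larger than the sample that sets its scale. The comparison nevertheless raises a basic question. Hahn's bound is computed for an unrestricted regression. What is the best variance once the hierarchical model is assumed, and how much overlap does it need?

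We give three answers.

1. At generic nondegenerate networks, the optimal variance $V^*$ is obtained by projecting onto the derivatives of the network. It is attained whenever each hidden node, taken separately, has overlap (Theorems 2 and 3).
2. Under ordinary overlap, the doubly robust estimator can be strictly improved at generic points of the whole model, except for special propensity scores (Corollary 1).
3. One idle branch in a deep enough network restores Hahn's bound exactly (Theorem 4). This gives the cost of overspecifying the width of such a network, a form of the misspecification problem left open in [8].

A formal projection is easy to write down. The difficulty is that two networks with nearly equal outputs might have very different hidden components. The model would then not be well approximated by its tangent space, and the fit would not extrapolate. General sieve and local identification theory excludes this by assumption [1, 4]. Theorem 1 proves that it generically does not happen, at any depth, with unknown components and with branches that read the same covariates.

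Other work on ATE inference with DNNs [9, 13, 14] assumes overlap or a partially linear model and studies the effect of nuisance estimation error. The closest results to ours concern a single linear reduction of the covariates, for which Luo, Zhu and Ghosh [21] obtain weaker support conditions and variances below Hahn's bound. Our condition allows overlap to fail even after the best linear reduction. That model restrictions can lower the variance is well understood in general [5, 27]. Horowitz and Mammen [17] study estimation rates for nested additive models, and [25, 29] study extrapolation of structured predictors. We know of no earlier attained efficiency bound for compositions of arbitrary depth with unknown components.

Several ingredients are borrowed. The estimator is a localized form of augmented minimax linear estimation [16], and its bias bound is in the spirit of [2]. Lemma 1 extends to networks the coercivity method used for sums of ridge functions [22, 24]. Lemma 2 separates ridge functions by differentiation, as in [7], and identifies a network through its singularities, an idea used for sigmoid networks in [10]. Theorem 4 uses the digit encoding behind Kolmogorov's superposition theorem [20].

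Section 2 introduces the model and the estimator, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix and the Supplementary Material.

### 1.1 Notation

A *domain* is a connected open subset $S$ of $[0,1]^p$ with Lipschitz boundary. We write $\mathrm{Leb}_S$ for Lebesgue measure on $S$ and $\|\cdot\|_{r,S}$ for the norm of $L^r(S)$. The exponent conjugate to $r$ is $r'$, and $W^{-k,r}$ is the dual of $W_0^{k,r'}(S)$. The Hölder space of order $s$ is $C^s$. For a function of $(X,T)$, $\|\cdot\|$ is the $L^2$ norm under the data distribution. Constants $c,C>0$ may change from line to line.

## 2 ATE inference using hierarchical networks

### 2.1 Model setting

We observe i.i.d. copies of $(X,T,Y)$, where $T\in\{0,1\}$ is unconfounded given $X$. With $m(x,t)=\mathbb E[Y(t)\mid X=x]$, the model and the target are

$$Y=m(X,T)+\varepsilon,\qquad \tau=\mathbb E\,\Lambda m(X),\qquad \Lambda f(x)=\omega(x)\{f(x,1)-f(x,0)\}.\tag{1}$$

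Here $\omega\ge0$ is a known bounded weight with $\mathbb E\omega(X)>0$. The choice $\omega\equiv1$ gives the ATE. The propensity score $e(x)=\mathbb P(T=1\mid X=x)$ is only assumed measurable.

**Definition 1.** Fix integers $K\ge2$, $d\ge1$ and $l\ge1$. A network has nodes on levels $1,\dots,l$. The $K$ nodes of level $l$ are the *top* nodes. Each node $v$ above level 1 has $d$ disjoint sets of children $\mathrm{ch}(v,1),\dots,\mathrm{ch}(v,d)$, each consisting of $K$ nodes one level lower. No two nodes share a child. These sets, and the set of top nodes, are called *groups*.

The parameter $\theta$ consists of a function $g_v:\mathbb R^d\to\mathbb R$ for each node and a matrix $a_v\in\mathbb R^{d\times p}$ for each node of level 1. The input of a level-1 node is $H_v(x)=a_vx$, and

$$h_v=g_v\circ H_v,\qquad H_{vj}=\sum_{c\in \mathrm{ch}(v,j)}h_c,\qquad F_\theta=\sum_{v\text{ top}}h_v .\tag{2}$$

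Let $\Theta$ be the set of parameters with $\|g_v\|_{C^s}\le B$ and $|a_v|\le B$. It is compact for locally uniform convergence, which is the topology we use.

This is the recursion of [3, 8], with $d=p^*$, started at linear functions instead of multi-index functions. Up to the constant $B$, their class of level $l$ lies between our classes of levels $l$ and $l+1$, and the two agree when $d=1$. We give each arm its own network. Thus $\mathcal F$ denotes the class of functions $f(x,t)=F_{\theta_t}(x)$ with $\theta_0,\theta_1\in\Theta$.

**Condition 1.**

(i) $X\in[0,1]^p$. The error is sub-Gaussian and independent of $(X,T)$, with mean zero and variance $\sigma^2>0$.

(ii) $m(\cdot,t)=F_{\theta_t}$ for $t=0,1$, where all the norms defining $\Theta$ are strictly less than $B$.

(iii) $s$ is not an integer, and $s>\max\{2,\,d/2+1\}$.

The smoothness requirement does not involve $p$.

### 2.2 Two variance bounds

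A *direction* $u$ consists of $C^1$ functions $u_v$ and matrices $b_v$, which perturb $g_v$ and $a_v$. Put $\varphi_v=u_v\circ H_v$. The derivatives of the signals in (2) are $\dot H_v=b_vx$ at level 1 and

$$\dot h_v=\varphi_v+\nabla g_v(H_v)\cdot\dot H_v,\qquad \dot H_{vj}=\sum_{c\in\mathrm{ch}(v,j)}\dot h_c,\qquad \dot F=\sum_{v\text{ top}}\dot h_v.\tag{3}$$

Define $A_v=1$ for top nodes and $A_c=A_v\,\partial_jg_v(H_v)$ for $c\in\mathrm{ch}(v,j)$. Then

$$\dot F=\sum_vA_v\varphi_v+Lb,\qquad Lb=\sum_{v\text{ of level }1}A_v\nabla g_v(H_v)\cdot b_vx.\tag{4}$$

Let $\mathcal T$ be the space of functions $\zeta(x,t)$ such that $\zeta(\cdot,t)$ has the form (4) at $\theta_t$, with $u_v\in C_c^\infty$. Define

$$V^*=\mathrm{Var}(\Lambda m)+\sigma^2\sup_{\zeta\in\mathcal T,\ \|\zeta\|>0}\frac{(\mathbb E\Lambda\zeta)^2}{\|\zeta\|^2}.\tag{5}$$

If the supremum is finite, it equals $\|\alpha^*\|^2$, where $\alpha^*$ is the element of the closure of $\mathcal T$ with $\mathbb E\alpha^*\zeta=\mathbb E\Lambda\zeta$ for all $\zeta\in\mathcal T$. The doubly robust variance is

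$$V_{DR}=\mathrm{Var}(\Lambda m)+\sigma^2\,\mathbb E\frac{\omega^2}{e(1-e)},\tag{6}$$

with $0/0=0$. When it is finite, $\alpha^*$ is the projection of $\alpha=\omega\{T/e-(1-T)/(1-e)\}$, and $V_{DR}-V^*=\sigma^2\|\alpha-\alpha^*\|^2$.

### 2.3 ATE inference based on local balancing

Split the data into a learning set $\mathcal D_1$ of size $\lceil n/\log n\rceil$ and an inference set $\mathcal D_2$ of size $n$. This reverses the imbalance in [8], so the total size is $n(1+o(1))$. Let $\mathbb P_n$ and $\|\cdot\|_n$ be the empirical mean and norm on $\mathcal D_2$.

Let $\hat m\in\mathcal F$ be the least squares fit on $\mathcal D_1$. With $\rho_n=n^{-s/(2s+d)}\log n$, the plausible errors of this fit form the class

$$\mathcal G=\{f-\hat m:\ f\in\mathcal F,\ \|f-\hat m\|_n\le\rho_n\}.$$

We choose weights on $\mathcal D_2$ that balance this class:

$$I(w)=\sup_{\Delta\in\mathcal G}|\mathbb P_n(w\Delta-\Lambda\Delta)|,\qquad \hat w=\arg\min_{w\in\mathbb R^n}\big\{\|w\|_n^2+n(\log n)I(w)^2\big\}.\tag{7}$$

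The estimator and its variance estimate are

$$\hat\tau=\mathbb P_n\{\Lambda\hat m+\hat w(Y-\hat m)\},\qquad \hat V=\|\Lambda\hat m-\mathbb P_n\Lambda\hat m\|_n^2+\|Y-\hat m\|_n^2\|\hat w\|_n^2.\tag{8}$$

## 3 Asymptotic distribution and optimality of the estimator

We first ask whether $F_\theta$ determines $\theta$. The following operations leave $F_\theta$ unchanged on $\mathbb R^p$, and their compositions are called *symmetries*:

- reordering the members of a group or the arguments of a node;
- replacing $a_v$ by $Ma_v$ with $M$ invertible, and compensating in $g_v$;
- replacing $g_c$ by $\lambda g_c+\mu_c$ for all $c\in\mathrm{ch}(v,j)$, with $\lambda\ne0$, and compensating in $g_v$;
- adding constants with sum zero to the top components.

**Definition 2.** Let $J_v$ be the $d\times p$ Jacobian of $H_v$. The parameter $\theta$ is *transversal* on a domain $S$ if the following hold on $\bar S$.

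(T1) No $A_v$ vanishes.

(T2) For $v\ne v'$, the rows of $J_v$ and $J_{v'}$ together have rank $2d$.

(T3) In each group of level 1, the rows of the matrices $a_v$ together have rank $Kd$.

Condition (T1) requires nonzero partial derivatives of the components above level 1, as is usual for unknown link functions. Condition (T2) concerns only pairs of nodes, so the number of nodes may far exceed $p$. Transversality is an open condition. If $p\ge Kd$, then at every depth it holds generically near any given point, and it holds on the whole cube for a nonempty open set of parameters (Section A.4).

**Theorem 1.** Assume Condition 1(iii) and let $S$ be a domain. The set of parameters transversal on $S$ has an open dense subset $\mathcal R(S)$ with the following property. For each $\theta\in\mathcal R(S)$ there are $C,\epsilon_0>0$ such that every $\tilde\theta\in\Theta$ with $\|F_{\tilde\theta}-F_\theta\|_{2,S}\le\epsilon_0$ satisfies, after a symmetry, $\|\tilde g_v\|_{C^s}\le C$ and

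$$\sum_v\|(\tilde g_v-g_v)\circ H_v\|_{2,S}+\sum_{v\text{ of level }1}|\tilde a_v-a_v|\le C\|F_{\tilde\theta}-F_\theta\|_{2,S}.\tag{9}$$

From now on, $\mathcal R(S)$ is the set constructed in the proof. Being open, it contains a dense set of networks with $C^\infty$ components.

The competitor $\tilde\theta$ need not be transversal or close to $\theta$. Least squares therefore recovers every hidden component as fast as it recovers the regression. It also learns $F_\theta$ outside $S$, wherever each node receives an input that it receives somewhere in $S$. This suggests the following replacement for overlap. Write $P_t(dx)=\mathbb P(X\in dx,T=t)$ and $Q(dx)=\omega(x)\mathbb P(X\in dx)$.

**Condition 2 (node-wise overlap).** For $t=0,1$ there is a domain $S_t$ such that $\theta_t\in\mathcal R(S_t)$, $P_t\ge c\,\mathrm{Leb}_{S_t}$, and every node of the network $\theta_t$ satisfies

$$(P_t+Q)\circ H_v^{-1}\le C\,\mathrm{Leb}_{S_t}\circ H_v^{-1}.\tag{10}$$

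If $\omega\equiv1$ and $P_t$ is comparable to $\mathrm{Leb}_{S_t}$, then (10) says exactly that $\mathbb P(T=t\mid H_v(X))$ is bounded away from zero. Each such requirement involves only $d$ variables. The sets $S_0$ and $S_1$ may be disjoint.

### 3.1 Asymptotic normality

The bias has an observable bound whether or not Condition 2 holds.

**Proposition 1.** Under Condition 1, with probability tending to one,

$$|\hat\tau-\mathbb P_n\Lambda m-\mathbb P_n\hat w\varepsilon|\le I(\hat w).\tag{11}$$

Our main result shows that this bound is negligible and identifies the limit.

**Theorem 2.** Under Conditions 1 and 2, $V^*<\infty$ and

$$\sqrt n(\hat\tau-\tau)=\sqrt n\,\mathbb P_n(\Lambda m-\tau+\alpha^*\varepsilon)+o_P(1)\ \xrightarrow{\ \mathscr D\ }\ N(0,V^*).\tag{12}$$

Moreover, $\sqrt nI(\hat w)\to0$ and $\hat V\to V^*$ in probability.

Thus $\hat\tau\pm z(\hat V/n)^{1/2}$, with $z$ a normal quantile, is an asymptotically exact confidence interval.

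Under ordinary overlap, a gain is available even without transversality on the whole support.

**Corollary 1.** Assume Condition 1 and $p\ge Kd$. Suppose that $X$ has a density bounded above and below on the cube, and that $e$ is bounded away from 0 and 1. For all $(\theta_0,\theta_1)$ in an open dense subset of $\Theta^2$, there is a ball $S$ such that $\sqrt n(\hat\tau-\tau)=Z_n+o_P(1)$, where

$$\limsup_n\mathbb EZ_n^2\le V_{DR}-\sigma^2\inf_{\zeta\in\mathcal T}\|(\alpha-\zeta)1_S\|^2 .$$

The infimum is positive unless $\alpha1_S$ lies in a proper closed subspace of $L^2(S\times\{0,1\})$ determined by $(\theta_0,\theta_1)$.

### 3.2 Optimality and the cost of an idle branch

Let $\mathcal N_\eta$ be the set of models with the same propensity score and error law as the truth, a regression in $\mathcal F$ uniformly within $\eta$ of $m$, and a covariate law whose density relative to the true one is within $\eta$ of 1. Define the local minimax risk

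$$\mathcal V=\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\tau}\sup_{\mathcal N_{c/\sqrt n}}n\,\mathbb E(\tilde\tau-\tau)^2.$$

**Theorem 3.** Under Condition 1 with Gaussian errors, $\mathcal V\ge V^*$. In addition, every node $v$ of the network $\theta_t$ satisfies

$$V^*\ge\sigma^2\,\mathbb E\left[\frac{\mathbb E(\omega A_v\mid H_v)^2}{\mathbb E(1\{T=t\}A_v^2\mid H_v)}\right].\tag{13}$$

So the variance in Theorem 2 is optimal. Suppose that $\omega\equiv1$ and $A_v$ has one sign and is bounded away from zero. Then (13) shows that locally uniform root-$n$ estimation requires $\mathbb E\{1/\mathbb P(T=t\mid H_v)\}<\infty$. Overlap at each node is therefore necessary, in its integrated form.

The situation changes when $K$ is larger than needed.

**Theorem 4.** Assume Condition 1, $l\ge2$ and $K^{l-1}\ge p$. Suppose that one top component vanishes in each arm. With Gaussian errors, $\mathcal V\ge V_{DR}$, which may be infinite. If $e$ is bounded away from 0 and 1, then the conclusions of Theorem 2 hold with $\alpha$ and $V_{DR}$ in place of $\alpha^*$ and $V^*$.

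The same estimator is thus optimal in both regimes, without being told which one holds.

## 4 Examples

Let $X$ have a density bounded above and below on the cube, and let both networks be transversal there. Suppose that the part of $P_t+Q$ outside $\bar S_t$ is carried by a compact set $D$ with $H_v(D)\subset H_v(S_t)$ for all $v$. Then (10) holds. Indeed, by the submersion theorem, the image of that part has a bounded density. The image of $\mathrm{Leb}_{S_t}$ has a density bounded below on compact subsets of the open set $H_v(S_t)$. In both examples we take $\theta_t\in\mathcal R(S_t)$.

**A region with almost no treated units.** Let $\omega\equiv1$. Let $e=\delta\in[0,1/2]$ on a small closed interior ball $D$ and $e=1/2$ elsewhere. Take $S_0$ to be the open cube and $S_1=S_0\setminus D$. Every level set of $H_v$ that meets $D$ also leaves it, so Condition 2 holds uniformly in $\delta$. Hence $V^*$ stays bounded while $V_{DR}\ge c/\delta$. Theorem 2 also applies at $\delta=0$.

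**Deterministic assignment.** Let $T=1\{\beta^\top X>\beta_0\}$, and let $S_0,S_1$ be the two sides of the threshold. Take an interior point $x_0$ on the threshold at which $\beta$ is not in the row space of any $J_v$, in either arm. Each level set through $x_0$ then enters both sides. So there is a ball $D$ around $x_0$ with $H_v(D)\subset H_v(S_t)$ for all $v$ and $t$.

For any $\omega$ supported in $D$, the effect is efficiently estimable at rate $n^{-1/2}$, although $e$ takes only the values 0 and 1. If the rows of the $a_v$ span $\mathbb R^p$, reducing $X$ to these indices cannot restore overlap.

## 5 Discussions

Hierarchical structure affects the overlap requirement and the optimal variance, as well as the nuisance rate. Spare capacity is harmless for the rate under overlap, but it can remove the other two gains entirely.

The results have limits. The exact bound is attained at generic transversal networks and at networks with an idle branch. Other degenerate points are covered only by Proposition 1, Theorem 3 and, generically, Corollary 1. Constants may depend on $p$ and on the network. We need $s>d/2+1$, whereas the doubly robust theorem in [8] needs $s>d/2$ together with an accurate propensity estimate. Like the least squares estimator in [8], ours is defined by global optimization, and we make no computational claim. Finally, optimality is proved for Gaussian errors. Independent non-Gaussian errors can carry further information [19].

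## A Proofs of main results

By Condition 1(iii), we can fix $s_0\in(1,s)$ and $q\in(1,2)$ such that

$$\kappa=(2-1/s_0)/q>1+d/(2s).$$

Then $\rho_n^\kappa=O(n^{-1/2-c})$. Since $s>2$, convergence in $\Theta$ implies local $C^2$ convergence of the components.

### A.1 Proof of Theorem 1

Let $\Pi_v(x)$ be the orthogonal projection onto $\ker J_v(x)$. Call $(\varphi,b)$ *admissible* if $\varphi_v\in L^q(S)$ and $\Pi_v\nabla\varphi_v=0$ in distributions for every $v$. Every direction gives an admissible pair, and (3) makes sense for all admissible pairs. Put

$$\|(\varphi,b)\|_r=\sum_v\|\varphi_v\|_{r,S}+\sum_v|b_v|,$$

and write $\|u\|_r$ when the pair comes from a direction $u$.

To remove the symmetries, let $\mathsf N$ be the vector with entries

$$\int_S\dot h_c\ \ (c\text{ not top}),\qquad \int_S(\dot h_v-\dot h_{v'})\ \ (v,v'\text{ top}),$$

$$\int_S\dot H_{vj}H_{vj}\ \ (v\text{ above level }1),\qquad b_va_v^\top\ \ (v\text{ of level }1).$$

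Fix a parameter $\theta^\circ$ in the dense set of Lemma 2 (Section B.2). We prove the theorem on a neighborhood of $\theta^\circ$, and let $\mathcal R(S)$ be the union of these neighborhoods.

*Step 1: a linear estimate.* We claim that for $\theta$ near $\theta^\circ$ and $r\in\{q,2\}$, all admissible pairs in $L^r$ satisfy

$$\|(\varphi,b)\|_r\le C(\|\dot F\|_{r,S}+|\mathsf N|).\tag{14}$$

Otherwise there are $\theta^k\to\theta^\circ$ and pairs of norm one for which $\dot F\to0$ and $\mathsf N\to0$. By Lemma 1 (Section B.1) and (4),

$$1\le C\big(o(1)+|b^k|+\|\varphi^k\|_{W^{-1,r}}\big).$$

Since $L^r$ embeds compactly in $W^{-1,r}$, a subsequence has a nonzero weak limit. This limit is admissible for $\theta^\circ$ and has $\dot F=0$ and $\mathsf N=0$. That contradicts Lemma 2(b).

The derivative of a family of symmetries is a direction with $\dot F\equiv0$ on $\mathbb R^p$. It adds $\lambda h_c+\mu_c$ to the $\dot h_c$ in a group of children, adds $Ma_v$ to $b_v$, or adds constants with sum zero at the top. Because $H_{vj}$ is nonconstant and $a_va_v^\top$ is invertible, these additions can make $\mathsf N=0$. Hence any direction can be changed, without changing $\dot F$ on $\mathbb R^p$, so that

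$$\|u\|_r\le C\|\dot F\|_{r,S},\qquad r\in\{q,2\}.\tag{15}$$

*Step 2: Taylor expansion.* Let $\tilde\theta$ have components bounded in $C^s$, and put $u=\tilde\theta-\theta$. Define

$$U_0=\sum_v|u_v(H_v)|+\sum_v|b_v|,\qquad U_1=\sum_v|\nabla u_v(H_v)|.$$

With $\delta H_v=\tilde H_v-H_v$, we have

$$\tilde h_v-h_v=u_v(H_v)+\{\nabla g_v(H_v)+\nabla u_v(H_v)\}\cdot\delta H_v+O(|\delta H_v|^2).$$

Induction on the level gives, everywhere on the cube,

$$|\tilde h_v-h_v|\le CU_0,\qquad|\tilde h_v-h_v-\dot h_v|\le CU_0(U_0+U_1).\tag{16}$$

The same bounds hold for $H_v$ and $F$.

*Step 3: the nonlinear estimate.* Suppose that no neighborhood of $\theta^\circ$ and no constants work. Then there are $\theta^k\to\theta^\circ$ and $\tilde\theta^k$ with $\epsilon_k=\|F_{\tilde\theta^k}-F_{\theta^k}\|_{2,S}\to0$ for which the conclusion fails with $C=k$.

Pass to a subsequence with $\tilde\theta^k\to\tilde\theta$, and apply to it the symmetry given by Lemma 2(a). Now $\tilde a_v=a_v^\circ$, and $\tilde g_v-g_v^\circ$ vanishes on the open set $H_v^\circ(S)$. Its gradient therefore vanishes on $H_v^\circ(\bar S)$.

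Apply further symmetries so that $\mathsf N$ vanishes when the derivatives in its definition are replaced by the differences between $\tilde\theta^k$ and $\theta^k$. Explicitly, take

$$M=a_va_v^\top(\tilde a_va_v^\top)^{-1},\qquad \lambda=\mathrm{Var}(H_{vj})/\mathrm{Cov}(\tilde H_{vj},H_{vj}),$$

with moments under the uniform law on $S$, and choose the constants to satisfy the conditions on the means. These symmetries tend to the identity. So the $C^s$ norms stay bounded and $\sup_S(U_0+U_1)\to0$.

By (14) and (16), $\|u^k\|_2\le C\epsilon_k+o(1)\|u^k\|_2$. This gives (9) with a fixed constant, a contradiction. ∎

### A.2 Proof of Proposition 1

The map $\theta\mapsto F_\theta$ is Lipschitz for the supremum norm, and node inputs lie in a fixed bounded set. So $\mathcal F$ has supremum-norm entropy $O(\epsilon^{-d/s})$, with $d/s<2$. The standard least squares rate under this entropy bound [26, Chapters 5 and 9] is

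$$\|\hat m-m\|=O_P\big(|\mathcal D_1|^{-s/(2s+d)}\big)=o_P(\rho_n).$$

By Markov's inequality, $\|\hat m-m\|_n=o_P(\rho_n)$. Thus $\Delta=m-\hat m$ belongs to $\mathcal G$ with probability tending to one. The left side of (11) equals $|\mathbb P_n(\hat w\Delta-\Lambda\Delta)|$. ∎

### A.3 Proof of Theorem 2

In Steps 1 and 2, fix an arm $t$ and write $S=S_t$ and $\nu=P_t+Q$.

*Step 1: representers with high moments.* By (4), (10) and (15),

$$\|\dot F\|_{L^2(\nu)}\le C\|u\|_2,\qquad \|\dot F\|_{L^2(\nu)}\le C\|\dot F\|_{2,S}\le C\|\dot F\|_{L^2(P_t)}.$$

So $\dot F\mapsto\int\dot F\,dQ$ has a Riesz representer $\alpha_t$ in the closure of the functions $\dot F$ in $L^2(P_t)$. Smooth directions give the same closure. Hence $V^*<\infty$ and $\alpha^*(x,t)=(2t-1)\alpha_t(x)$.

We next approximate $\alpha_t$ by exact representers in $L^{q'}(P_t)$. Choose a bounded $w_0$ within $\eta$ of $\alpha_t$ in $L^2(P_t)$, and set

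$$\ell(u)=\int\dot F\,d(Q-w_0P_t).$$

Then $|\ell(u)|\le C\eta\|u\|_2$. By (4) and (10), we can write

$$\ell(u)=\sum_v\int_S\beta_v\varphi_v+\beta_0\cdot b,$$

where $\beta_v$ is a bounded function of $H_v$. By duality, $\|\beta_v\|_{2,S}$ and $|\beta_0|$ are at most $C\eta$.

Lemma 1 gives $\varphi=R(\dot F-Lb)+E\varphi$, with $E:L^q\to L^2$ bounded. Therefore

$$\ell(u)=\int_S(R^*\beta)\dot F+\ell_1(u),\qquad|\ell_1(u)|\le C\eta\|u\|_q.$$

Here $R^*\beta\in L^{q'}(S)$ and $\|R^*\beta\|_{2,S}\le C\eta$. The functional $\ell_1$ depends on $u$ only through $\dot F$, so (15) gives $|\ell_1(u)|\le C\eta\|\dot F\|_{q,S}$. By the Hahn–Banach theorem, $\ell_1(u)=\int_S\gamma\dot F$ for some $\gamma$ with $\|\gamma\|_{q',S}\le C\eta$. Put

$$w_t=w_0+(R^*\beta+\gamma)\,d\mathrm{Leb}_S/dP_t .$$

Then $w_t\in L^{q'}(P_t)$, it is within $C\eta$ of $\alpha_t$ in $L^2(P_t)$, and $\int\dot F\,d(Q-w_tP_t)=0$ for every direction.

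*Step 2: the bias is of higher order.* Let $\epsilon=\|F_{\tilde\theta}-F_{\theta_t}\|_{L^2(P_t)}$ be small, and transform $\tilde\theta$ as in Theorem 1. By (9) and (10), $\|U_0\|_{L^2(\nu)}\le C\epsilon$.

Each $\varphi_v$ is bounded in $C^s$, and each $J_v^\top$ is uniformly injective on $S$. Interpolating between $L^2(S)$ and the Sobolev space of order $s_0$ gives

$$\|U_1\|_{L^2(\nu)}\le C\sum_v\|\nabla\varphi_v\|_{2,S}\le C\epsilon^{1-1/s_0}.$$

By (16), the remainder $F_{\tilde\theta}-F_{\theta_t}-\dot F$ is bounded and has $L^1(\nu)$ norm at most $C\epsilon^{2-1/s_0}$. Its $L^q(\nu)$ norm is thus at most $C\epsilon^\kappa$.

Combine the arms by setting $w(x,t)=(2t-1)w_t(x)$. Hölder's inequality shows that all $f\in\mathcal F$ with $\|f-m\|$ small satisfy

$$|\mathbb E\{w(f-m)-\Lambda(f-m)\}|\le C_w\|f-m\|^\kappa,\qquad\|\Lambda(f-m)\|\le C\|f-m\|.\tag{17}$$

*Step 3: the fitted weights.* Let $w\in L^{q'}$ satisfy (17). A $\rho_n$-net of $\mathcal F$ in the supremum norm has log-cardinality $o(n\rho_n^2)$. Bernstein's inequality on this net shows that, with probability tending to one, every $f$ with $f-\hat m\in\mathcal G$ has $\|f-m\|\le C\rho_n$.

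For $\Delta\in\mathcal G$, the function $w\Delta-\Lambda\Delta$ therefore has mean $O(\rho_n^\kappa)$. By Hölder's inequality, its $L^2$ norm is $O(n^{-c})$. It belongs to a fixed class with bracketing entropy $O(\epsilon^{-d/s})$ and an envelope in $L^{q'}$, where $q'>2$. The bracketing maximal inequality [28, Lemma 19.34], applied with radius $n^{-c'}$ for small $c'>0$, gives $I(w)=O_P(n^{-1/2-c''})$ for some $c''>0$.

Comparing $\hat w$ with $w$ in (7) yields

$$\|\hat w\|_n^2\le\|w\|^2+o_P(1),\qquad\sqrt nI(\hat w)=o_P(1).\tag{18}$$

Since $\eta$ in Step 1 was arbitrary, $\|\hat w\|_n^2\le\|\alpha^*\|^2+o_P(1)$.

*Step 4: conclusion.* Call $\zeta$ *attainable* if there are $f_\eta\in\mathcal F$ with $(f_\eta-m)/\eta\to\zeta$ uniformly as $\eta\to0$. Every $\zeta\in\mathcal T$ is attainable, by Condition 1(ii).

Take $\eta=\rho_n/\log n$. With probability tending to one, both $m-\hat m$ and $f_\eta-\hat m$ belong to $\mathcal G$. Then

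$$|\mathbb P_n\{\hat w(f_\eta-m)-\Lambda(f_\eta-m)\}|\le2I(\hat w)=o_P(\eta).$$

Thus $\mathbb P_n\hat w\zeta\to\mathbb E\Lambda\zeta=\mathbb E\alpha^*\zeta$ in probability. Approximating $\alpha^*$ by such $\zeta$ gives $\mathbb P_n\hat w\alpha^*\to\|\alpha^*\|^2$. Together with Step 3, this implies $\|\hat w-\alpha^*\|_n\to0$.

The weights are independent of the errors in $\mathcal D_2$, so $\sqrt n\,\mathbb P_n(\hat w-\alpha^*)\varepsilon=o_P(1)$. Proposition 1 and the central limit theorem now give (12). Finally, $\|\hat m-m\|\to0$, and $\|\Lambda(\hat m-m)\|\to0$ by (17). Hence $\hat V\to V^*$. ∎

### A.4 Proof of Corollary 1

At a fixed point $x_0$, each requirement in Definition 2 says that a polynomial in the $a_v$ and the gradients $\nabla g_v(H_v(x_0))$ is nonzero. None of these polynomials vanishes identically when $p\ge Kd$. This is clear for (T1) and (T3).

For (T2), two nodes on separate branches have Jacobians that can be prescribed independently. Suppose instead that $v'$ descends from $v$. Since $K\ge2$, each row of $J_v$ contains a summand from a branch not containing $v'$, and that summand can be prescribed freely.

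Small changes in the matrices, together with locally affine changes in the components, therefore give transversality near $x_0$. Small components that are linear on the range of their inputs give transversality on the whole cube. By Theorem 1, the pairs with $\theta_0,\theta_1\in\mathcal R(S)$ for some ball $S$ form an open dense subset of $\Theta^2$.

Apply Steps 1 and 2 of Section A.3 with $P_t$ and $Q$ restricted to $S$. The representer is now the projection of $\alpha1_S$ onto the closure of $\mathcal T1_S$. Adding $\alpha1_{S^c}$ to the resulting functions $w$ gives functions that satisfy (17). By (18),

$$\|\hat w\|_n^2\le\|\alpha\|^2-\inf_{\zeta\in\mathcal T}\|(\alpha-\zeta)1_S\|^2+\eta_n$$

on events of probability tending to one, for some $\eta_n\to0$. Let $Z_n$ be $\sqrt n(\mathbb P_n\Lambda m-\tau)$, plus $\sqrt n\,\mathbb P_n\hat w\varepsilon$ on these events. The two terms are uncorrelated, which gives the bound.

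Let $D$ be a ball of small radius $\varrho$ concentric with $S$. The submersion theorem and (15) give

$$\|\dot F\|_{2,D}\le C\varrho^{(p-d)/2}\|\dot F\|_{2,S}.$$

So the closure of $\mathcal T1_S$ contains no nonzero function supported in a small enough $D$, and it is a proper subspace. ∎

### A.5 Proof of Theorem 3

Let $\zeta$ be attainable, with path $f_\eta$, and put $\gamma=\Lambda m-\tau$. Consider the submodel with regression $f_\eta$ and covariate density $1+\eta\gamma$ relative to the truth. It is differentiable in quadratic mean with score $\gamma+\zeta\varepsilon/\sigma^2$. The derivative of $\tau$ along it is $\|\gamma\|^2+\mathbb E\Lambda\zeta$. The local asymptotic minimax theorem [28, Theorem 8.11] gives

$$\mathcal V\ge\frac{(\|\gamma\|^2+\mathbb E\Lambda\zeta)^2}{\|\gamma\|^2+\|\zeta\|^2/\sigma^2}.$$

Multiplying $\zeta$ by $\sigma^2\mathbb E\Lambda\zeta/\|\zeta\|^2$ turns this into

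$$\mathcal V\ge\mathrm{Var}(\Lambda m)+\sigma^2(\mathbb E\Lambda\zeta)^2/\|\zeta\|^2.\tag{19}$$

The supremum over $\mathcal T$ is $V^*$. Restricting the supremum in (5) to $\zeta=1\{T=t\}A_vu_v(H_v)$ gives (13). ∎

### A.6 Proof of Theorem 4

Following first arguments downward from the idle top node reaches $K^{l-1}\ge p$ nodes of level 1. Let $p$ of them compute small multiples of given smooth functions $\phi_i(x_i)$, and let the others vanish. Let each intermediate node pass on a small multiple of its first argument. The idle node then receives a nonzero multiple of $\sum_i\phi_i(x_i)$. Hence every smooth function $G(\sum_i\phi_i(x_i))$ is attainable, separately in each arm.

These functions are dense in $L^2$ of any finite measure on the cube. To see this, take a fine grid with $M$ intervals per coordinate whose cutting hyperplanes are null sets. Let $\phi_i$ equal $kM^{i-1}$ on the $k$th interval, for $0\le k<M$. Then $\sum_i\phi_i$ identifies the grid cell. Every function constant on cells thus has the required form with a smooth $G$. Smoothing the $\phi_i$ gives bounded convergence almost everywhere.

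By density, (19) gives $\mathcal V\ge V_{DR}$. If $e$ is bounded away from 0 and 1, then $w=\alpha$ satisfies (17), and $\alpha$ is a limit of attainable directions. Steps 3 and 4 of Section A.3 then apply with $\alpha$ in place of $\alpha^*$. ∎

# Supplementary Material

## B Additional proofs and technical details

### B.1 Lemma 1 and its proof

This lemma recovers the individual node perturbations from their sum $A\cdot\varphi=\sum_vA_v\varphi_v$, up to a compact error.

**Lemma 1.** Let $\theta$ be transversal on $S$. There are linear operators $R$ and $E$ such that every admissible $\varphi$ satisfies

$$\varphi=R(A\cdot\varphi)+E\varphi.$$

For $r\in\{q,2\}$, the maps $R:L^r\to L^r$ and $E:W^{-1,r}\to L^r$ are bounded, and so is $E:L^q\to L^2$. The bounds are locally uniform in $\theta$.

*Proof.* Let $r$ range over exponents $q=r_0<\dots<r_p=2$ with equally spaced reciprocals. Let $k$ be the number of nodes minus one.

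Fix $\psi_0\in C_c^\infty(S)$ with integral one. On a bounded Lipschitz domain, Bogovskii's operator $\mathcal B$ satisfies $\operatorname{div}\mathcal B\psi=\psi-\psi_0\int\psi$. It is bounded from $W_0^{j,r'}$ to $W_0^{j+1,r'}$ for all $j\ge0$ and $1<r'<\infty$ [11]. Transposing gives $\varphi=\langle\varphi,\psi_0\rangle-\mathcal B^*\nabla\varphi$. Iterating $k$ times gives

$$\varphi=\mathcal B_k\nabla^k\varphi+P\varphi,\tag{20}$$

where $\mathcal B_k:W^{-k,r}\to L^r$ and the finite-rank operator $P:W^{-1,r}\to L^r$ are bounded.

Freeze the coefficients at $x_0\in\bar S$ and fix a node $v$. For $v'\ne v$, (T2) gives $\mathbb R^p=\ker J_{v'}+\ker J_v$. Index the factors of a derivative of order $k$ by the nodes $v'\ne v$, and split the direction of each factor accordingly. This writes the derivative of $\varphi_v$ as

$$\Big(\prod_{v'\ne v}\partial_{e_{v'}}\Big)\varphi_v,\qquad e_{v'}\in\ker J_{v'},$$

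plus derivatives of order $k-1$ of $\Pi_v\nabla\varphi_v$. In the displayed term, substitute

$$\varphi_v=A_v^{-1}\Big(A\cdot\varphi-\sum_{v'\ne v}A_{v'}\varphi_{v'}\Big).$$

The term with $\varphi_{v'}$ is then a derivative of order $k-1$ of $\Pi_{v'}\nabla\varphi_{v'}$. By (20), every $\varphi\in L^r$ therefore satisfies

$$\varphi=R_0(A(x_0)\cdot\varphi)+R_1(\Pi(x_0)\nabla\varphi)+P\varphi.\tag{21}$$

Here $R_0:L^r\to L^r$ and $R_1:W^{-1,r}\to L^r$ are bounded uniformly in $x_0$, and $\Pi\nabla\varphi=(\Pi_v\nabla\varphi_v)_v$.

Now let $\varphi$ be admissible, and let $\chi$ be smooth and supported in a ball $D$ centered at $x_0$. Apply (21) to $\chi\varphi$ and use $\Pi\nabla(\chi\varphi)=\varphi\,\Pi\nabla\chi$. This gives

$$(\mathrm{Id}-Z)(\chi\varphi)=R_0(\chi A\cdot\varphi)+R_1(\varphi\,\Pi\nabla\chi)+P(\chi\varphi),$$

where

$$Z\psi=R_0\{(A(x_0)-A)\cdot1_D\psi\}+R_1\big[\operatorname{div}\{(\Pi(x_0)-\Pi)1_D\psi\}+(\operatorname{div}\Pi)1_D\psi\big].$$

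The coefficients are $C^1$. By the Sobolev and Hölder inequalities, the norm of multiplication by $1_D$ from $L^r$ to $W^{-1,r}$ tends to zero with the radius of $D$. So for a small fixed radius, $Z$ has norm at most $1/2$ on each $L^r$.

Invert $\mathrm{Id}-Z$ by its Neumann series and sum over a finite partition of unity. We obtain $\varphi=R'(A\cdot\varphi)+E'\varphi$, with $R':L^r\to L^r$ and $E':W^{-1,r}\to L^r$ bounded. Since $L^{r_i}\subset W^{-1,r_{i+1}}$, the operators $R=\sum_{i<p}(E')^iR'$ and $E=(E')^p$ have the stated properties. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** Among the parameters transversal on $S$, there is a dense set of $\theta$ with the following properties.

(a) If $\tilde\theta\in\Theta$ and $F_{\tilde\theta}=F_\theta$ on $S$, then after a symmetry $\tilde a_v=a_v$, $\tilde H_v=H_v$ and $\tilde h_v=h_v$ on $S$.

(b) An admissible pair with $\dot F=0$ and $\mathsf N=0$ is zero.

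*Proof.* The idea is to give each node a small rough signature that no other node can reproduce.

*Step 1: blow-ups.* Put $\delta_j=2^{-j^2}$ and fix a free ultrafilter on the positive integers. Let $\varsigma\in\{s-1,s\}$. For $f\in C^\varsigma$ near $x$, with Taylor polynomial $T_xf$ of degree $\lfloor\varsigma\rfloor$, define

$$[f]_x(y)=\lim_j\delta_j^{-\varsigma}\{f(x+\delta_jy)-T_xf(\delta_jy)\}.$$

By the Arzelà–Ascoli theorem, the limit along the ultrafilter exists locally in $C^{\lfloor\varsigma\rfloor}$. It is linear in $f$ and bounded by $C|y|^\varsigma$. Since $\varsigma$ is not an integer, a blow-up that is a polynomial must vanish. Blow-ups obey the chain rule

$$[g\circ H]_x(y)=[g]_{H(x)}(\nabla H(x)y)+\nabla g(H(x))\cdot[H]_x(y).\tag{22}$$

To check this, split $g$ into its Taylor polynomial and its remainder. The polynomial contributes the second term. The remainder has Lipschitz constant $O(\delta_j^{\varsigma-1})$ at scale $\delta_j$, so its argument can be replaced by $\delta_j\nabla H(x)y$. This gives the first term.

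The product rule is a special case of (22). If $f\in C^s$, its blow-up of order $s-1$ is zero. The blow-up of $\nabla f$ of order $s-1$ is the gradient of the blow-up of $f$ of order $s$.

Suppose that $\sum_iG_i(J_iy)\equiv0$, with $J_1$ onto. Differentiating along vectors $e_i\in\ker J_i$ gives, in distributions,

$$\Big(\prod_{i\ge2}\partial_{J_1e_i}\Big)G_1=0.\tag{23}$$

For the Jacobians of distinct nodes, (T2) makes the vectors $J_1e_i$ arbitrary, so $G_1$ is a polynomial. This yields the *separation rule*: if blow-ups $G'_v$ satisfy $\sum_vG_v'(J_v(x)y)\equiv0$, then all of them vanish.

*Step 2: the dense set.* Let $\Psi$ be smooth and $\mathbb Z^d$-periodic, with no zero Fourier coefficient. The lacunary series

$$W(z)=\sum_j\delta_j^s\Psi(z/\delta_j)$$

belongs to $C^s$. Consider transversal parameters in which every $g_v$ is a $C^\infty$ function plus a nonzero multiple of $W$. They are dense: mollify the components, shrink them slightly, and add a small multiple of $W$. Fix such a parameter.

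At scale $\delta_j$, the $i$th term of $W$ contributes $O((\delta_j/\delta_i)^{\lceil s\rceil-s})$ to the blow-up if $i<j$, and $O((\delta_i/\delta_j)^{s-\lfloor s\rfloor})$ if $i>j$. Only the $j$th term survives. So the blow-up $G_v=[g_v]_{H_v(x)}$ of order $s$ is a nonzero multiple of a translate of $\Psi$, minus a polynomial. Finitely many hyperplanes cannot cover $\mathbb Z^d$, and therefore

$$\partial_{y_1}\cdots\partial_{y_M}G_v\not\equiv0\quad\text{for all }M\ge0\text{ and all nonzero }y_1,\dots,y_M.\tag{24}$$

*Step 3: additive relations.* Suppose that $\sum_{v\in U}\psi_v(H_v)=0$ on a ball, with $\psi_v\in C^s$. Set $\psi_v=0$ for $v\notin U$. Let $v\in U$ have no proper ancestor in $U$. Expanding by (22) and applying the separation rule gives

$$[\psi_v]_{H_v(x)}=0,\qquad[\psi_c]_{H_c(x)}+\partial_j\psi_v(H_v(x))\,G_c=0\quad(c\in\mathrm{ch}(v,j)).\tag{25}$$

The function $G_c$ is nonzero and depends on $x$ only through $H_c(x)$. So $\partial_j\psi_v(H_v)$ is a function of $H_c$, and it is constant by (T2). By (25), it is zero unless $\mathrm{ch}(v,j)\subset U$. We record two consequences.

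(R1) If $U$ is a group, every $\psi_v(H_v)$ is constant. At level 1, this follows directly from (T3).

(R2) Suppose that $\psi(H_v)=\sum_{c\in U}\psi_c(H_c)$, where $U$ consists of $K$ nodes of lower level than $v$. If $\psi(H_v)$ is not constant, then $U=\mathrm{ch}(v,j)$ for some $j$, and $\psi_c(H_c)=\lambda h_c+\mu_c$ with $\lambda\ne0$.

For (R2), the argument above shows that $\psi$ is affine and that only one of its slopes can be nonzero. Then apply (R1) to the functions $\psi_c-\lambda g_c$.

*Step 4: proof of (a).* Blowing up $F_\theta=F_{\tilde\theta}$ at $x\in S$ gives

$$\sum_vA_vG_v(J_vy)=\sum_v\tilde A_v\tilde G_v(\tilde J_vy).$$

Fix $v$. If no $\ker\tilde J_{v'}$ were contained in $\ker J_v$, we could differentiate away all other terms along vectors outside $\ker J_v$. Since $A_v\ne0$, (23) would contradict (24). Hence some node $\pi(v)$ has $\ker\tilde J_{\pi(v)}\subset\ker J_v$, and the dimensions force equality.

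The kernels $\ker J_v$ are distinct, so $\pi$ is a bijection and every $\tilde J_v$ has rank $d$. By continuity and connectedness, $\pi$ does not depend on $x$. Thus $\tilde H_{\pi(v)}$ and $\tilde h_{\pi(v)}$ are locally $C^s$ functions of $H_v$.

The equation $F_\theta=F_{\tilde\theta}$ is now an additive relation. If $v$ were top and $\pi(v)$ were not, the first part of (25) would give $G_v=0$. So $\pi$ preserves the top group. After reordering it fixes each top node, and (R1) shows that $\tilde h_v-h_v$ is constant there.

Suppose that $\pi$ fixes all nodes of level at least $i>1$, and let $v$ have level $i$. The equation $\tilde H_{vj}=\sum_{c\in\mathrm{ch}(v,j)}\tilde h_c$ is a relation of type (R2), and its left side is not constant. After reordering, $\pi$ therefore fixes level $i-1$, and $\tilde h_c=\lambda h_c+\mu_c$ in each of its groups. The constants agree on overlapping balls, because $h_c$ is nowhere locally constant by (24).

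At level 1, $\ker\tilde a_v=\ker a_v$ gives $\tilde a_v=Ma_v$. Undoing these symmetries proves (a).

*Step 5: proof of (b).* We use interior elliptic regularity in the following form. Let $\varphi\in L^2$ solve

$$\mathbb A(x)\nabla\varphi=M(x)\varphi+G(x),$$

where $\mathbb A\in C^{s-1}$ annihilates no nonzero rank-one matrix. If $M,G\in C^{s-2}$, then $\varphi$ is locally $C^{s-1}$. If $M=G=0$, then it is locally $C^s$. Indeed, Friedrichs' mollifier lemma and Gårding's inequality give $\nabla\varphi\in L^2_{\rm loc}$. Applying $\operatorname{div}\mathbb A^\top$ then produces a Legendre–Hadamard system, to which the $L^r$ and Schauder estimates apply [12, Chapters 5 and 7].

Let $(\varphi,b)$ be admissible with $\dot F=0$. Lemma 1 gives $\varphi\in L^2$, and

$$\Pi_v\nabla\varphi_v=0,\qquad\sum_vA_v\nabla\varphi_v=-\sum_v\varphi_v\nabla A_v-\nabla(Lb).$$

By (T2), a nonzero vector lies in the row space of at most one $J_v$. Together with (T1), this verifies the rank-one condition. So locally $\varphi_v=u_v(H_v)$ with $u_v\in C^{s-1}$.

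We show from the top down that $\dot H_c$ and $\dot h_c$ are locally functions of $H_c$. Consider a group. The sum of its $\dot h_c$ is either $\dot F=0$ or some $\dot H_{vj}$, which by induction is a function of $H_v$. Blow up this equation at order $s-1$, using (3). The separation rule gives, for each member $c$,

$$[u_c]_{H_c(x)}+\dot H_c(x)\cdot\nabla G_c=0.$$

By (24), this determines $\dot H_c(x)$ from $H_c(x)$. By (3), $\dot h_c$ is then a function of $H_c$ too, which completes the induction.

The equations $\sum_{v\text{ top}}\dot h_v=0$ and $\dot H_{vj}=\sum_c\dot h_c$ are therefore additive relations. Their terms solve systems of the kind above with $M=G=0$, so they are $C^s$. By (R1) and (R2), the top $\dot h_v$ are constants, and $\dot h_c=\lambda h_c+\mu_c$ in every other group. As in Step 4, the constants are the same throughout $S$. At level 1, $b_vx$ is locally a function of $a_vx$, so $b_v=Ma_v$.

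Finally, $\mathsf N=0$ and $\dot F=0$ force all these constants and matrices to vanish. Thus every $\dot h_v$ and $\dot H_v$ is zero, and (3) gives $\varphi=0$ and $b=0$. ∎
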